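# Sparse Signal Estimation through a Known Nonlinear Channel: One Algorithm and a Matching Statistical Query Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating an $s^*$-sparse or rank-$s^*$ signal $\Theta^*$ from $n$ responses that depend on the index $\langle X,\Theta^*\rangle$ through a known channel, which need not be monotone or additive. We assume that the index is bounded, that the channel is piecewise Lipschitz, and that the covariate is bounded by $B$ and has second moment matrix bounded below. The covariate distribution is otherwise arbitrary and unknown.

Let $\omega(\varepsilon)$ be the largest variance of a prior on the index for which one response explains at most a fraction $\varepsilon$ of that variance. We give a one-pass hard thresholding algorithm that converges from any initialization to squared error $O(\omega(\varepsilon))$, where $\varepsilon=s^*B^2/n$ up to logarithms. For sparse vectors with $d\ge (s^*)^3$, $B\asymp\sqrt{\log d}$ and $s^*\le n\lesssim (s^*)^{3/2}$, no statistical query algorithm with polynomially many queries does better, apart from constants and logarithmic factors in $\varepsilon$. A second modulus plays the same role for prediction under any bounded, piecewise Lipschitz loss.

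For a nonconstant Lipschitz link with Gaussian noise and squared loss, the prediction modulus has order $\varepsilon$ exactly when the link is monotone with slope bounded away from zero. It has order $\varepsilon^{2/3}$ for the cubic, $\varepsilon^{1/2}$ for the ReLU, and $1$ for every non-monotone link. Exhaustive search attains $\varepsilon$, up to logarithms, in all these cases.

## 1 Introduction

Many nonlinear measurement systems can be written as

$$Y\mid X\ \sim\ P_{\langle X,\Theta^*\rangle}. \tag{1.1}$$

Here $\{P_z\}$ is a known family of distributions, which we call the channel. The signal $\Theta^*$ is a vector in $\mathbb R^d$ with at most $s^*$ nonzero entries, or an $m_1\times m_2$ matrix of rank at most $s^*$. We observe $n$ independent copies of $(X,Y)$.

Zhang, Yang and Wang (2018) treated the additive channel $Y=f(\langle X,\Theta^*\rangle)+\text{noise}$ with $0<a\le f'\le b$. Under the restricted isometry property (RIP) and conditions on the step size, they showed that iterative hard thresholding (IHT) reaches the accuracy of the linear model from any starting point. In their setting, knowing the link removes the need to know the covariate distribution. They ended by asking whether the class of links can be enlarged, and named $z^2$ and $\operatorname{sign}(z)$ as targets.

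We study the general form of that question: given a channel, what accuracy can be reached efficiently for all well-conditioned covariate distributions? We suppose that the index lies in $[-1,1]$. For a prior $\mu$ on this interval, draw $Z\sim\mu$ and $Y\sim P_Z$, and put

$$V(\mu)=\operatorname{Var}(Z),\qquad I(\mu)=\operatorname{Var}\big(\mathbb E[Z\mid Y]\big).$$

The answer is expressed through the modulus

$$\omega(\varepsilon)=\sup\{V(\mu):\ I(\mu)\le\varepsilon V(\mu)\},\qquad 0<\varepsilon\le1. \tag{1.2}$$

Suppose that the channel is piecewise Lipschitz, and that $X$ is bounded by $B$ and has second moment matrix bounded below. In §3 we show that $L$ rounds of our algorithm, on batches of equal size, give

$$\mathbb E\|\Theta^{(L)}-\Theta^*\|^2\le 4^{-L}\|\Theta^{(0)}-\Theta^*\|^2+32\,\omega(\varepsilon),\qquad \varepsilon\asymp \frac{Ls^*B^2\log\bar d}{n}\le 1, \tag{1.3}$$

where $\bar d$ is $d$ or $m_1+m_2$. Conversely, consider the sparse case with $d\ge(s^*)^3$, $B\gtrsim\sqrt{\log d}$ and $s^*\le n\lesssim(s^*)^{3/2}$. There, every statistical query (SQ) algorithm with polynomially many queries has worst-case squared error at least $\omega(cs^*/n)/16$.

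The two bounds come from the two sides of one minimax theorem. Either some residual function improves every sufficiently inaccurate guess of the index, or some prior defeats all residual functions. In the first case the residual drives a gradient method. In the second case we plant the prior along a hidden sparse direction. At these sample sizes SQ algorithms cannot exploit the higher moments of that direction, so the prior defeats all of them.

**Related Work.** For known monotone links and general covariates, the residual $Y-f(t)$ is used by the GLM-tron of Kakade et al. (2011), whose prediction bound has order $n^{-1/2}$. See also Juditsky and Nemirovski (2019). Chen and Maleki (2026) give a general sufficient condition for IHT with a supplied gradient map. They verify it for phaseless, one-bit and ReLU measurements under Gaussian designs.

The sharp computational results that we know for general channels assume Gaussian covariates or independent entries (Barbier et al., 2019; Damian et al., 2024; Chen et al., 2025). For a Gaussian prior, $I/V$ is the square of the first coefficient in the definition of the generative exponent of Damian et al. For other covariates, computational gaps in the rate are known in particular problems. These include ill-conditioned sparse linear regression (Zhang et al., 2014; Kelner et al., 2024; Buhai et al., 2024) and noisy halfspaces with a margin (Diakonikolas et al., 2023). We know of no earlier result that identifies the rate for a general channel under an unknown covariate distribution.

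Several of our tools are borrowed. Describing rates by a modulus goes back to Donoho and Liu (1991), and Polyanskiy and Wu (2019) explain such descriptions by convex duality. Our inner loop is the $p$-norm algorithm (Gentile, 2003), restarted as in Agarwal et al. (2012) and Juditsky et al. (2023). Gradient methods with statistical queries are studied by Feldman, Guzmán and Vempala (2017). The lower bound uses the hidden direction construction of Diakonikolas et al. (2017) and the average correlation argument of Feldman et al. (2017).

**Summary of Contributions.** First, we construct a single algorithm for all piecewise Lipschitz channels with bounded index, for both sparse and low-rank signals. Second, in the sparse regime above we prove matching SQ lower bounds for each channel, both for estimation and for prediction. Third, we evaluate the rates for all Lipschitz links with Gaussian noise. The slope condition of Zhang, Yang and Wang is exactly the condition under which our moduli have the order of the linear model. For both of their proposed extensions, SQ algorithms cannot predict consistently when $n\ll(s^*)^2$.

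**Notation.** We write $\|\cdot\|_q$ for the $\ell_q$ norm of a vector or the Schatten $q$-norm of a matrix, and $\|\cdot\|=\|\cdot\|_2$. Thus $\|\cdot\|_\infty$ is the operator norm for matrices. A signal is *$k$-structured* if its sparsity or rank is at most $k$, and $\operatorname{Trunc}(\Theta,k)$ is a nearest $k$-structured point to $\Theta$. We assume $\bar d\ge3$. We write $\mathbb E_z$ for expectation over $Y\sim P_z$, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Constants $c,C$, and those implicit in $O$, $\lesssim$ and $\asymp$, depend only on the channel and the loss. In informal statements they may also depend on the degree of the polynomial bounding the number of queries.

**Organization.** The algorithm is described in §2 and the main theorems are stated in §3. Examples follow in §4 and conclusions in §5. The proofs are in §A and §B.

## 2 Parameter Estimation via Hard Thresholding with a Minimax Score

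Some channels do not identify $\Theta^*$, so we also consider prediction. Let $\ell(z,a)\in[0,1]$ be the loss of action $a$ when the index is $z$. A possibly randomized predictor $\hat a$ has risk $R(\hat a)=\mathbb E\,\ell(\langle X,\Theta^*\rangle,\hat a(X))$ at a fresh covariate. Define

$$r(\mu)=\inf_a\mathbb E_{Z\sim\mu}\,\ell(Z,a),\qquad \Omega(\varepsilon)=\sup\{r(\mu):\ I(\mu)\le\varepsilon\,\omega(\varepsilon)\}. \tag{2.1}$$

A gradient method for (1.1) moves along $\psi(t,Y)X$, where $t$ is its current guess of the index. Nonlinear least squares takes $\psi(t,y)=f'(t)(y-f(t))$. We instead choose $\psi$ according to its *gain*

$$G(z,t)=\mathbb E_z\big[2(z-t)\psi(t,Y)-\psi(t,Y)^2\big].$$

This is the expected decrease in squared error when the guess $t$ is replaced by $t+\psi(t,Y)$.

A function $\psi$, together with a randomized action $A(t)$, is an **$\varepsilon$-score** if $|\psi(t,y)|\le2+\varepsilon|t|$ and

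$$\frac{(t-z)^2}{\omega(\varepsilon)}+\frac{\mathbb E\,\ell(z,A(t))}{\Omega(\varepsilon)}\le 3+\frac{2G(z,t)}{\varepsilon\,\omega(\varepsilon)}\qquad\text{for all } z\in[-1,1],\ t\in\mathbb R. \tag{2.2}$$

Thus a large error or a large loss forces a large gain. The definition involves neither the dimension nor the covariates.

Let $B$ be a bound on $\|X\|_\infty$, and set

$$q=2\log\bar d,\qquad F(D)=\tfrac12\|D\|_q^2,\qquad \eta=\frac1{eqB^2},\qquad p=400\,qB^2s^*.$$

> **Algorithm 1** Hard thresholding with a minimax score
>
> **Input:** disjoint batches of sizes $n_1,\dots,n_L\ge p$, and any $s^*$-structured $\Theta^{(0)}$.
>
> **For** $j=1,\dots,L$:
>
> 1. Set $\varepsilon_j=p/n_j$ and $D_1=0$. Take an $\varepsilon_j$-score $(\psi,A)$.
> 2. For the samples $i=1,\dots,n_j$ of batch $j$, compute
> $$\Theta_i=\Theta^{(j-1)}+\nabla F(D_i),\qquad t_i=\langle X_i,\Theta_i\rangle,\qquad D_{i+1}=D_i+\eta\,\psi(t_i,Y_i)X_i.$$
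> 3. Set $\Theta^{(j)}=\operatorname{Trunc}\big(n_j^{-1}\sum_i\Theta_i,\ s^*\big)$.
>
> **Output:** $\Theta^{(L)}$, and the predictor $\hat a(x)=A(\langle x,\Theta_i\rangle)$ with $i$ uniform in the last batch.

Each sample costs one evaluation of the score, together with $O(d)$ operations for vectors or one singular value decomposition for matrices.

## 3 Theoretical Results

We begin with the condition on the channel and the loss.

**Assumption 3.1.** There are $M\ge1$ and a partition of $[-1,1]$ into intervals of length at least $1/M$ such that, for $z,z'$ in the same interval and every action $a$,

$$H(P_z,P_{z'})\le M|z-z'|,\qquad |\ell(z,a)-\ell(z',a)|\le M|z-z'|.$$

Moreover, $r(\mu)>0$ for some prior $\mu$.

Jumps, flat pieces and oscillations are allowed, and the response may take values in any measurable space. If only estimation matters, one can take $\ell(z,a)=(z-a)^2/4$ with $a\in[-1,1]$.

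**Assumption 3.2.** Almost surely, $|\langle X,\Theta^*\rangle|\le1$ and $\|X\|_\infty\le B$. In addition, $\mathbb E\langle X,\Theta\rangle^2\ge\|\Theta\|^2/2$ for every $\Theta$.

The constants $1$ and $1/2$ are normalizations. A bounded index and a known noise law are genuine restrictions, and Zhang, Yang and Wang do not need them for their class of links.

**Lemma 3.3.** Under Assumption 3.1, for every $\varepsilon\in(0,1]$ we have $\omega(\varepsilon)\ge c\varepsilon$ and $\Omega(\varepsilon)\ge c\varepsilon\omega(\varepsilon)$, and an $\varepsilon$-score exists. Given $\omega(\varepsilon)$ and $\Omega(\varepsilon)$, it can be constructed by solving $\operatorname{poly}(1/\varepsilon)$ one-observation Bayes problems, with priors on a grid of size $\operatorname{poly}(1/\varepsilon)$, and evaluating their risks on that grid.

Our first theorem covers both sparse and low-rank signals.

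**Theorem 3.4.** Under Assumptions 3.1 and 3.2, let $e_j=\mathbb E\|\Theta^{(j)}-\Theta^*\|^2$. Algorithm 1 satisfies

$$e_L\le\underbrace{4^{-L}e_0}_{\text{optimization error}}+\underbrace{24\sum_{j=1}^L4^{j-L}\omega(\varepsilon_j)}_{\text{statistical error}},\qquad \mathbb E R(\hat a)\le\Big(3+\frac{e_{L-1}}{32\,\omega(\varepsilon_L)}\Big)\Omega(\varepsilon_L).$$

The bound on $e_L$ also holds for deterministic covariates that obey the two boundedness conditions of Assumption 3.2, if each batch satisfies RIP of order $3s^*$ with constant $1/10$. In that case step 3 is replaced by three steps of linear IHT on the pairs $(X_i,t_i)$, started at $\Theta^{(j-1)}$.

Starting from zero gives $e_0\le2$. With $\lceil\log_2n\rceil$ equal batches, the squared error is then $O(\omega(\varepsilon))$ and the risk is $O(\Omega(\varepsilon))$, where

$$\varepsilon\asymp s^*B^2\log\bar d\,\log n/n.$$

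If $\omega(\varepsilon)\asymp\varepsilon^\alpha$ for some $\alpha\in[0,1]$, batches of sizes $\lceil p\rceil2^{j-1}$ remove the factor $\log n$.

For the converse we use the SQ model with a Bernstein-type tolerance (Feldman et al., 2017; Wang et al., 2015).

**Definition 3.5.** An SQ algorithm with sample size $n$ adaptively submits functions $\phi(X,Y)\in[-1,1]$. For each of them an oracle returns an arbitrary number within $\sqrt{\operatorname{Var}(\phi)/n}+1/n$ of $\mathbb E\phi$. The algorithm may be randomized, knows the channel, and has unlimited computation.

**Theorem 3.6.** Under Assumption 3.1 there are constants $c_1,c_2,C>0$ with the following property in the sparse case. Let $k\ge1$ be an integer, and suppose that

$$d\ge(s^*)^3,\qquad B\ge C\sqrt{\log d},\qquad \varepsilon=\frac{c_1s^*}{kn},\qquad s^*\le n\le \frac{c_2(s^*)^2\,\omega(\varepsilon)}{k^2}. \tag{3.1}$$

For every SQ algorithm with sample size $n$ and at most $d^k$ queries, there are an instance satisfying Assumption 3.2 and a valid oracle for which, with probability at least $0.9$,

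$$\|\hat\Theta-\Theta^*\|^2\ge\frac{\omega(\varepsilon)}{16},\qquad R(\hat a)\ge\frac{\Omega(\varepsilon)}{16}.$$

By Lemma 3.3, the last condition in (3.1) holds for every channel when $s^*\le n\le c(s^*/k)^{3/2}$. If $\omega$ is bounded below, it holds up to $n=c(s^*/k)^2$.

The hard instances are well conditioned. Their second moment matrices tend to the identity. When $n\ge s^*\log d$, their samples satisfy RIP of any order $O(s^*)$ with constant $O_{\mathbb P}(\sqrt{s^*\log d/n})$.

The same score also works with statistical queries, so the lower bound is matched inside its own model.

**Theorem 3.7.** In the sparse case, suppose that Assumptions 3.1 and 3.2 hold, that $n\le(s^*)^2$, and that $\varepsilon=512B^2s^*/n\le1$. There is an SQ algorithm with $\operatorname{poly}(n,d)$ queries that, for every valid oracle, attains $\|\hat\Theta-\Theta^*\|^2\le C\omega(\varepsilon)$ and $R(\hat a)\le C\Omega(\varepsilon)$.

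**Remark 3.8.** Definition (1.2) gives

$$\sup_{0<\varepsilon\le1}\frac{\omega(\varepsilon)}{\varepsilon}=\frac1{I_*},\qquad\text{where } I_*=\inf_{V(\mu)>0}\frac{I(\mu)}{V(\mu)^2}.$$

Hence $\omega$ has the order of the linear model exactly when $I_*>0$. For a regular channel and a uniform prior on two nearby points, $I/V^2$ approaches the Fisher information. Efficient estimation is governed by the infimum of this ratio over all priors, which can be much smaller.

## 4 Examples

### 4.1 Additive Noise

Let $Y=f(z)+N(0,\sigma^2)$ with $\sigma>0$ fixed. Let the loss be a constant multiple of $(f(z)-a)^2$, with $a$ in the convex hull of the range of $f$. Write $\tau(\varepsilon)$ for the largest length of a subinterval of $[-1,1]$ on which $f$ varies by at most $\sqrt\varepsilon$.

**Proposition 4.1.** Let $f$ be Lipschitz and nonconstant on $[-1,1]$.

1. If $f$ is monotone, then $\omega(\varepsilon)\asymp\tau(\varepsilon)^2$ and $\Omega(\varepsilon)\asymp\sqrt\varepsilon\,\tau(\varepsilon)$.
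2. If $f$ is not monotone, then $\omega(\varepsilon)\asymp\Omega(\varepsilon)\asymp1$.

In particular, $\Omega(\varepsilon)=O(\varepsilon)$ if and only if $f$ is monotone with slope bounded away from zero. The conclusion of part 2 also holds for $f=\operatorname{sign}$, with $\operatorname{sign}(0)=1$.

| Link on $[-1,1]$ | Estimation: $\omega(\varepsilon)$ | Prediction: $\Omega(\varepsilon)$ |
|---|---|---|
| $0<a\le f'\le b$ | $\varepsilon$ | $\varepsilon$ |
| $z^j$, $j$ odd | $\varepsilon^{1/j}$ | $\varepsilon^{(j+1)/(2j)}$ |
| $\max(z,0)$ | $1$ | $\varepsilon^{1/2}$ |
| $z^2$, GELU, $\operatorname{sign}(z)$ | $1$ | $1$ |

For every Lipschitz link, exhaustive least squares over a net of sparse vectors has prediction risk $O(s^*\log(ndB)/n)$, by the standard covering bound (Wainwright, 2019, Chapters 13–14). The slower prediction rates for these links are therefore computational. In particular, the GLM-tron exponent $1/2$ is optimal for the ReLU among SQ algorithms in the regime (3.1).

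### 4.2 Two-Bit Measurements

For general channels, monotonicity is not necessary for efficient estimation, and stable identifiability is not sufficient. Let $Y_1,Y_2$ be conditionally independent signs with $\mathbb E_z(Y_1+\mathrm iY_2)=\gamma(z)$, where $\gamma$ is smooth and $|\gamma|\le1/2$.

**An arc.** Take $\gamma(z)=e^{\mathrm i\alpha z}/2$ with $2\pi/3<\alpha<\pi$. For a prior with mean $m$,

$$\operatorname{Cov}\Big(Z,\ Y_2\cos\tfrac{\alpha m}2-Y_1\sin\tfrac{\alpha m}2\Big)=\mathbb E\Big[(Z-m)\sin\tfrac{\alpha(Z-m)}2\cos\tfrac{\alpha Z}2\Big]\ge cV(\mu).$$

Thus $I_*>0$, and Algorithm 1 attains squared error $O(s^*B^2\log\bar d/n)$.

Yet no function of $Y$ has a nonconstant monotone mean. The derivative of such a mean is a trigonometric polynomial in $\alpha z$ of degree at most two, with no constant term. Its values at $x$ and $x\pm2\pi/3$ sum to zero. If it has one sign on $[-\alpha,\alpha]$, it therefore vanishes near zero, and hence everywhere.

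**A spiral.** Take $\gamma(z)=(1+z)e^{\mathrm i\pi z}/4$, so that $|\gamma(z)-\gamma(z')|\ge|z-z'|/4$. Under RIP, the covering bound shows that least squares over sparse vectors with indices in $[-1,1]$ has squared error $O_{\mathbb P}(s^*\log(nd)/n)$.

Now put masses $9/16$, $6/16$ and $1/16$ at $-1$, $0$ and $1$. Under this prior $Y_2$ is an independent fair sign and $\operatorname{Cov}(Z,Y_1)=0$. Hence $I=0$ and $V=3/8$. By Theorem 3.6, SQ algorithms have constant estimation error until $n$ is of order $(s^*)^2$.

## 5 Conclusions

For a known piecewise Lipschitz channel with bounded index, two scalar moduli determine what SQ algorithms can achieve for sparse signals under general well-conditioned covariates, in the regime (3.1). A one-pass thresholding algorithm attains both moduli, up to logarithmic factors in the sample size.

The lower bound is proved only in the SQ model and only for sparse vectors. A matching bound for low-rank matrices remains open. So do the rates at larger sample sizes, where higher moments become usable.

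## A Construction of the Score

We prove Lemma 3.3. Write $\omega=\omega(\varepsilon)$ and $\Omega=\Omega(\varepsilon)$.

**Properties of the moduli.** For the uniform prior on two distinct points $z,z'$, Bayes' formula gives

$$\frac IV=\int\frac{(dP_z-dP_{z'})^2}{2(dP_z+dP_{z'})}\le H^2(P_z,P_{z'}). \tag{A.1}$$

Taking $|z-z'|=\sqrt\varepsilon/(2M)$ inside one interval of the partition shows that $\omega\ge\varepsilon/(16M^2)$.

Next, every prior satisfies

$$V(\mu)\le\omega+\frac{I(\mu)}\varepsilon,\qquad r(\mu)\le\Omega\max\Big\{1,\frac{I(\mu)}{\varepsilon\omega}\Big\}. \tag{A.2}$$

The first inequality holds because either $V\le\omega$ or $I>\varepsilon V$. The second is immediate if $I(\mu)\le\varepsilon\omega$. Otherwise let $m$ be the mean of $\mu$, and put

$$w=\frac{\varepsilon\omega}{I(\mu)},\qquad \mu'=w\mu+(1-w)\delta_m.$$

Revealing the mixture component can only increase the variance of the posterior mean, so $I(\mu')\le wI(\mu)=\varepsilon\omega$. Since $\ell\ge0$, we get $\Omega\ge r(\mu')\ge w\,r(\mu)$, as claimed.

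Apply (A.2) to a fixed prior with $r(\mu)>0$. Since $I\le1$ and $\varepsilon\omega\le1$, we obtain $\Omega\ge c\varepsilon\omega$.

**The game.** Fix $t\in[-1,1]$. A strategy consists of an estimator $T(y)\in[-1,1]$ and a finitely supported random action $A$. Put $\psi=T-t$, and define the payoff

$$\Pi(z)=\frac{(t-z)^2}\omega+\frac{\mathbb E\,\ell(z,A)}\Omega-\frac{2G(z,t)}{\varepsilon\omega}.$$

Given a prior $\mu$ with mean $m$, choose $T=\mathbb E[Z\mid Y]$. Then

$$g:=\int G(z,t)\,d\mu(z)=I(\mu)+(m-t)^2.$$

By (A.2) and $\varepsilon\le1$, both $\mathbb E(t-Z)^2/\omega$ and $r(\mu)/\Omega$ are at most $1+g/(\varepsilon\omega)$. A nearly optimal action therefore gives $\int\Pi\,d\mu\le9/4$.

The payoff is convex in $T$ and linear in the law of $A$. It is bounded in absolute value by $C\varepsilon^{-2}$. For fixed $(\psi,A)$, it is $C\varepsilon^{-2}$-Lipschitz in $t\in[-1,1]$, and also in $z$ on each interval of the partition. Here we use that total variation is at most $H$.

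Take a grid of mesh $c\varepsilon^2$ in each interval. The minimax theorem for finitely many values of $z$ gives one strategy with $\Pi\le5/2$ at all grid points. Multiplicative weights finds such a strategy by averaging $\operatorname{poly}(1/\varepsilon)$ of the Bayes responses above (Freund and Schapire, 1999).

Do this for each $t$ in a grid of mesh $c\varepsilon^2$ that contains $\pm1$. For other $t\in[-1,1]$, use the pair $(\psi,A)$ of the nearest grid point. For small $c$ this proves (2.2) when $|t|\le1$. The construction also gives $|\psi|\le2$, $\psi(1,\cdot)\le0$ and $\psi(-1,\cdot)\ge0$.

**Guesses outside $[-1,1]$.** For $t=1+\delta$ with $\delta>0$, set $\psi(t,y)=\psi(1,y)-\varepsilon\delta$ and $A(t)=A(1)$. Expanding the gain gives

$$\begin{aligned}G(z,t)-G(z,1)&=-2\delta(1-\varepsilon)\,\mathbb E_z\psi(1,Y)+2\varepsilon\delta(1-z)+\varepsilon(2-\varepsilon)\delta^2\\&\ge\varepsilon\big[(t-z)^2-(1-z)^2\big].\end{aligned}$$

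So the right side of (2.2) increases at least as much as the left side. The case $t<-1$ is symmetric. ∎

## B Proofs of the Main Results

### B.1 Proof of Theorem 3.4

Fix a batch of size $N=n_j$ and condition on the earlier batches. Write $\varepsilon=p/N$, $\Delta=\Theta^*-\Theta^{(j-1)}$, $z_i=\langle X_i,\Theta^*\rangle$ and $\psi_i=\psi(t_i,Y_i)$.

For $\ell_q$ and Schatten norms with $q\ge2$, the smoothness inequality of Ball, Carlen and Lieb (1994) gives

$$F(D+D')\le F(D)+\langle\nabla F(D),D'\rangle+\tfrac{q-1}2\|D'\|_q^2.$$

Also $\|X_i\|_q^2\le\bar d^{\,2/q}B^2=eB^2$. The potential $\Psi_i=F(D_i)-\langle D_i,\Delta\rangle$ therefore obeys

$$\Psi_{i+1}-\Psi_i\le\eta\psi_i(t_i-z_i)+\tfrac\eta2\psi_i^2.$$

We have $\Psi_1=0$, and Hölder's inequality gives $\Psi_{N+1}\ge-\|\Delta\|_1^2/2$. Since $\Delta$ is $2s^*$-structured, summation yields

$$\sum_{i=1}^N\big[2(z_i-t_i)\psi_i-\psi_i^2\big]\le\frac{\|\Delta\|_1^2}\eta\le2eqB^2s^*\|\Delta\|^2.$$

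Given $X_i$ and the past, the $i$th summand has mean $G(z_i,t_i)$. By (2.2), $\varepsilon N=p$ and $4e/400<1/32$,

$$\frac1N\sum_{i=1}^N\mathbb E\Big[\frac{(t_i-z_i)^2}{\omega(\varepsilon)}+\frac{\ell(z_i,A(t_i))}{\Omega(\varepsilon)}\Big]\le3+\frac{\|\Delta\|^2}{32\,\omega(\varepsilon)}. \tag{B.1}$$

**Random covariates.** Here $X_i$ is independent of $\Theta_i$, so (B.1) for the last batch gives the bound on the risk. Independence also gives $\mathbb E(t_i-z_i)^2\ge\mathbb E\|\Theta_i-\Theta^*\|^2/2$. Truncation at most doubles the distance to $\Theta^*$. By Jensen's inequality,

$$e_j\le8\Big(3\omega(\varepsilon_j)+\frac{e_{j-1}}{32}\Big)=24\,\omega(\varepsilon_j)+\frac{e_{j-1}}4. \tag{B.2}$$

Iterating (B.2) proves the bound on $e_L$.

**Deterministic covariates.** Inequality (B.1) still holds. Put $\zeta^2=N^{-1}\sum_i(t_i-z_i)^2$. We use the usual analysis of linear IHT (Blumensath and Davies, 2009). One step is

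$$\tilde\Theta=\Theta+\frac1N\sum_i\big(t_i-\langle X_i,\Theta\rangle\big)X_i,\qquad \Theta^+=\operatorname{Trunc}(\tilde\Theta,s^*).$$

The nearest point property gives $\|\Theta^+-\Theta^*\|^2\le2\langle\tilde\Theta-\Theta^*,\Theta^+-\Theta^*\rangle$. The span of $\Theta$, $\Theta^+$ and $\Theta^*$ consists of $3s^*$-structured signals. RIP on this span gives

$$\|\Theta^+-\Theta^*\|\le\tfrac15\|\Theta-\Theta^*\|+2\sqrt{1.1}\,\zeta.$$

After three steps the error is at most $\|\Delta\|/125+2.61\zeta$. Its square is at most $\|\Delta\|^2/1000+7.5\zeta^2$. Together with (B.1), this again gives (B.2). ∎

### B.2 Proof of Theorem 3.6

We choose $c_1$ to be a small absolute constant, and then choose $c_2\le c_1$ small in terms of the channel and the loss. Write $\omega=\omega(\varepsilon)$, $\Omega=\Omega(\varepsilon)$ and $s=s^*-2$. Since $\omega\le1$, condition (3.1) implies

$$s^*\ge k^2/c_2,\qquad n\le d^{2/3},\qquad 1/n\le\varepsilon\le1.$$

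In particular, $s^*$, $n$ and $d$ may be assumed large.

**Step 1: the instances.** Choose priors $\mu_1,\mu_2$, with means $m_1,m_2$, such that

$$V(\mu_1)\ge\omega/2,\qquad r(\mu_2)\ge\Omega/2,\qquad I(\mu_1)\le\varepsilon\omega,\qquad I(\mu_2)\le\varepsilon\omega.$$

Put $v=(V(\mu_1)+V(\mu_2))/2\in[\omega/4,1]$.

Draw $W$ uniformly from $\{1,2\}$, then $Z_0\sim\mu_W$, then $Y\sim P_{Z_0}$. Obtain $Z$ by moving $Z_0$ toward the midpoint of its partition interval (to the right if it is the midpoint), by an independent amount uniform on $[0,n^{-4}]$. Let

$$\xi=(Z-m_W)/\sqrt v,\qquad K=2/\sqrt v.$$

Then $|\xi|\le K$, and (3.1) gives

$$4\le K^2\le\frac{16c_2(s^*)^2}{k^2n}\le\frac{16c_2s^*}{k^2}\le s. \tag{B.3}$$

The variable $\xi$ is within $n^{-3}$ of $\xi_0=(Z_0-m_W)/\sqrt v$. The latter satisfies $\mathbb E[\xi_0\mid W]=0$, $\mathbb E\xi_0^2=1$ and

$$\mathbb E\big(\mathbb E[\xi_0\mid W,Y]\big)^2=\frac{I(\mu_1)+I(\mu_2)}{2v}\le4\varepsilon.$$

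Consequently,

$$\mathbb E\xi^2\le2,\qquad \mathbb E\big(\mathbb E[\xi\mid W,Y]\big)^2\le9\varepsilon. \tag{B.4}$$

Let $\pi$ be the law of $u=\mathbf 1_S/\sqrt s$, where $S$ is a uniform $s$-subset of $d-2$ coordinates. Let $g\sim N(0,\mathrm{Id}_{d-2})$ be independent of everything else, and let $\mathbf e_1,\mathbf e_2$ be the standard basis of $\mathbb R^2$. Define

$$X=\big(\sqrt2\,\mathbf e_W,\ \xi u+g-\langle g,u\rangle u\big),\qquad \Theta_u=\big(m_1/\sqrt2,\ m_2/\sqrt2,\ \sqrt v\,u\big).$$

Then $\Theta_u$ is $s^*$-sparse and $\langle X,\Theta_u\rangle=Z\in[-1,1]$. In this subsection $\mathbb E_u$ denotes expectation under this *ideal law*. We write $\mathbb E_0$ for the *null law*, under which $X=(\sqrt2\,\mathbf e_W,g)$.

The actual instance conditions $X$ on $\|X\|_\infty\le B$ and draws $Y$ from $P_Z$, so it follows (1.1) exactly. By (B.3) and a Gaussian tail bound, the discarded event has probability at most $n^{-4}$. Hence the actual and ideal laws of $(X,Y)$ are within $(M+1)n^{-4}$ in total variation.

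Under the ideal law the second moment matrix is $\mathrm{Id}+O(n^{-3})$, and unit marginals have fourth moments $O(K^2)$. By Cauchy–Schwarz, the actual second moment matrix is $\mathrm{Id}+O(n^{-3/2})$ in operator norm. Thus Assumption 3.2 holds.

**Step 2: correlations.** Let the label $U$ be either $(W,Y)$ or $(W,Z_0)$. Given $U$, the variable $\xi$ has a density $h_U\le n^4$. The ideal law of $(U,X)$ has density

$$\Lambda_u=\frac{h_U(\langle g,u\rangle)}{\varphi(\langle g,u\rangle)}$$

with respect to the null law, where $\varphi$ is the standard normal density.

Put $\chi(u,u')=\mathbb E_0[(\Lambda_u-1)(\Lambda_{u'}-1)]$, $J=|S\cap S'|$ and $\rho=\langle u,u'\rangle=J/s$. For $\rho<1$, the bivariate normal density gives

$$\chi(u,u')=\mathbb E\,Q_\rho(\xi,\xi')-1,\qquad Q_\rho(a,b)=\frac1{\sqrt{1-\rho^2}}\exp\frac{2\rho ab-\rho^2(a^2+b^2)}{2(1-\rho^2)},$$

where $\xi,\xi'$ are conditionally independent copies given $U$.

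*Small overlaps.* If $J\le32k$, then $\rho\le64k/s^*$, and (B.3) gives $\rho K^2\le1$. For $|a|,|b|\le K$ we have $\log Q_\rho=\rho ab+O(\rho^2(1+a^2+b^2))$, which is bounded. Hence

$$|Q_\rho(a,b)-1-\rho ab|\le C\rho^2(1+a^2)(1+b^2).$$

Since $\mathbb E(1+\xi^2)^2\le CK^2$, it follows from (B.3) that

$$|\chi(u,u')|\le\frac{64k}{s^*}\,\mathbb E\big(\mathbb E[\xi\mid U]\big)^2+\frac{Cc_2}n. \tag{B.5}$$

*Large overlaps.* If $J\le s/2$, then $Q_\rho(\xi,\xi')\le2e^{2\rho K^2}\le2e^{2J}$. If $J>s/2$, then

$$|\chi|\le\mathbb E_0\Lambda_u^2\le n^4/\varphi(K)\le3n^4e^J.$$

So $|\chi|\le3n^4e^{2J}$ in both cases. For every fixed $S'$ we have $\pi(J\ge j)\le(s^2/(d-2))^j\le d^{-j/3}$. For large $d$, and independent $u,u'\sim\pi$,

$$\mathbb E\big[|\chi|\,\mathbf 1\{J>32k\}\big]\le3n^4\sum_{j>32k}d^{-j/4}\le d^{-5k}. \tag{B.6}$$

Now let $\mathcal U$ be any set with $\pi(\mathcal U)\ge d^{-2k}$. By (B.6), large overlaps contribute at most $d^{-k}\le n^{-3/2}$ to the average of $|\chi|$ over $\mathcal U\times\mathcal U$. By (B.4) and (B.5), the whole average is at most

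$$\gamma=\begin{cases}1/(100n),&U=(W,Y),\\ 200k/s^*,&U=(W,Z_0).\end{cases}$$

For a bounded function $\phi(U,X)$, Cauchy–Schwarz now bounds the absolute value of the average of $\mathbb E_u\phi-\mathbb E_0\phi$ over $\mathcal U$ by $\sqrt{\gamma\operatorname{Var}_0\phi}$. Apply this to the two sets of $u$ on which the difference exceeds this bound, one for each sign. We conclude that

$$|\mathbb E_u\phi-\mathbb E_0\phi|\le\sqrt{\gamma\operatorname{Var}_0\phi} \tag{B.7}$$

outside a set of $\pi$-measure at most $2d^{-2k}$.

**Step 3: null answers are valid.** Take $U=(W,Y)$ and a query $\phi$, and put $\sigma_0^2=\operatorname{Var}_0\phi$. Apply (B.7) to $\phi$ and to $(\phi-\mathbb E_0\phi)^2$, whose null variance is at most $4\sigma_0^2$. Outside a set of measure $4d^{-2k}$,

$$|\mathbb E_u\phi-\mathbb E_0\phi|\le\sqrt\gamma\,\sigma_0,\qquad \operatorname{Var}_u\phi\ge\sigma_0^2-2\sqrt\gamma\,\sigma_0-\gamma\sigma_0^2.$$

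If $\sigma_0\le8\sqrt\gamma$, the difference of means is at most $0.08/n$. Otherwise $\operatorname{Var}_u\phi\ge\sigma_0^2/2$, and the difference is at most $\sqrt{\operatorname{Var}_u(\phi)/(50n)}$. Passing to the actual law changes the mean and the variance by $O(n^{-4})$. In both cases $\mathbb E_0\phi$ is therefore a valid answer.

Let the oracle return $\mathbb E_0\phi$ whenever this is valid, and the true mean otherwise. Fix the algorithm's random seed and run it on null answers. Its queries and its outputs $(\hat\Theta,\hat a)$ do not depend on $u$. This is also its actual run for all $u$ outside a set of measure $4d^{-k}$.

**Step 4: the outputs are inaccurate.** If $\Theta_u$ and $\Theta_{u'}$ are both at distance less than $\sqrt v/2$ from $\hat\Theta$, then $\langle u,u'\rangle>1/2$. The set of such $u$ therefore has measure at most $d^{-s/6}$. For all other $u$,

$$\|\hat\Theta-\Theta_u\|^2\ge v/4\ge\omega/16.$$

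For prediction, take $U=(W,Z_0)$ and $\phi=\ell(Z_0,\hat a(X))$, averaged over any randomness in $\hat a$. Under the null law, $X$ is independent of $Z_0$ given $W$. Hence $\mathbb E_0\phi\ge r(\mu_2)/2\ge\Omega/4$. Since $\operatorname{Var}_0\phi\le\mathbb E_0\phi$, inequality (B.7) gives

$$\mathbb E_u\phi\ge\tfrac12\mathbb E_0\phi-\tfrac\gamma2\ge\frac\Omega8-\frac{100k}{s^*}$$

outside a set of measure $2d^{-2k}$.

The actual risk differs from $\mathbb E_u\phi$ by at most $(M+1)n^{-4}\le k/s^*$. By (3.1) and Lemma 3.3,

$$\frac k{s^*}\le\frac{c_2}{c_1}\,\varepsilon\omega\le\frac{Cc_2}{c_1}\,\Omega.$$

For small $c_2$, the risk is therefore at least $\Omega/16$.

The exceptional sets have total measure at most $4d^{-k}+d^{-s/6}+2d^{-2k}\le0.1$. Averaging over the seed yields one $u$ for which both conclusions hold with probability at least $0.9$. ∎

**RIP of the hard instances.** Under the ideal law, consider the three columns formed by the first two coordinates of $X$ and by $\xi$. Their normalized Gram matrix is $\mathrm{Id}_3+O_{\mathbb P}(K/\sqrt n)$, and $K^2\le s$. The rest of the design is an independent standard Gaussian matrix acting on $u^\perp$. The projections of $O(s^*)$-sparse vectors onto $u^\perp$ lie in $d^{O(s^*)}$ subspaces of dimension $O(s^*)$. Gaussian concentration and a union bound control this block, and its cross terms with the three columns, by $O_{\mathbb P}(\sqrt{s^*\log d/n})$. Finally, truncation changes the sample with probability at most $n^{-3}$.

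### B.3 Proof of Theorem 3.7

Write $\omega=\omega(\varepsilon)$ and $\Omega=\Omega(\varepsilon)$, and fix an $\varepsilon$-score. The set $\mathcal K=\{\Theta:\|\Theta\|_1\le\sqrt{2s^*}\}$ contains $\Theta^*$. For $\Theta\in\mathcal K$, put $t=\langle X,\Theta\rangle$, $z=\langle X,\Theta^*\rangle$ and $\psi=\psi(t,Y)$. Then $|\psi|\le\bar\psi:=2+\varepsilon B\sqrt{2s^*}$. Define

$$g=\mathbb E[\psi X],\qquad \nu^2=\mathbb E\psi^2,\qquad \Sigma=\nu^2+\bar\psi^2/n.$$

With $d$ queries we obtain $\hat g$ such that $\|\hat g-g\|_\infty\le B\sqrt{2\Sigma/n}$. One more query estimates $\nu^2$ to within $\nu^2/2+3\bar\psi^2/(2n)$. Adding $2\bar\psi^2/n$ to this estimate gives $\hat\Sigma\in[\Sigma/2,4\Sigma]$. Thus $\lambda=2B(\hat\Sigma/n)^{1/2}$ satisfies

$$\|\hat g-g\|_\infty\le\lambda\le4B\sqrt{\Sigma/n}.$$

Run projected online gradient steps on $\mathcal K$ along the directions $w=\hat g-\lambda\operatorname{sign}(\Theta)$, and write $h=\Theta^*-\Theta$. For directions of norm at most $\bar w$, the average of $\langle w,h\rangle$ over $T$ steps is at most $\bar w\operatorname{diam}(\mathcal K)/\sqrt T$ (Zinkevich, 2003). So $\operatorname{poly}(n,d)$ steps make this average at most $\varepsilon\omega$.

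Off the support of $\Theta^*$ we have $|h_j|+\operatorname{sign}(\Theta_j)h_j=0$. Therefore

$$\langle g,h\rangle\le\langle w,h\rangle+\lambda\big(\|h\|_1+\langle\operatorname{sign}\Theta,h\rangle\big)\le\langle w,h\rangle+2\lambda\sqrt{s^*}\,\|h\|.$$

Moreover, $4\lambda\sqrt{s^*}\|h\|\le\Sigma+64B^2s^*\|h\|^2/n$ and $\|h\|^2\le2\mathbb E(t-z)^2$. It follows that

$$\mathbb E\,G(z,t)=2\langle g,h\rangle-\nu^2\le2\langle w,h\rangle+\frac{\bar\psi^2}n+\frac\varepsilon4\,\mathbb E(t-z)^2.$$

Since $n\le(s^*)^2$ and $B^2\ge1/2$, we have $\bar\psi^2/n\le8/n+\varepsilon^3\le C\varepsilon^2\le C\varepsilon\omega$. Substituting into (2.2) and averaging over the steps gives

$$\operatorname{avg}\ \mathbb E\Big[\frac{(t-z)^2}{2\omega}+\frac{\ell(z,A(t))}\Omega\Big]\le C.$$

Output the average iterate, and the predictor $A(\langle x,\Theta\rangle)$ at a uniformly chosen iterate. These satisfy the two claimed bounds. ∎

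### B.4 Proof of Proposition 4.1

We have $H^2(P_z,P_{z'})\le(f(z)-f(z'))^2/(4\sigma^2)$, so Assumption 3.1 holds.

**Monotone links.** We may take $f$ nondecreasing. Write $\tau=\tau(\varepsilon)$. Cutting an interval into equal parts shows that $\tau(\kappa\varepsilon)\asymp\tau$ for each fixed $\kappa>0$. Applying (A.1) to the endpoints of an interval that attains $\tau(4\sigma^2\varepsilon)$ gives $\omega(\varepsilon)\gtrsim\tau^2$.

For the reverse bound, every prior satisfies

$$\operatorname{Cov}(Z,f(Z))=\operatorname{Cov}(\mathbb E[Z\mid Y],Y)\le C\sqrt{I(\mu)}. \tag{B.8}$$

If $|z-z'|\ge2\tau$, the interval between $z$ and $z'$ contains at least $|z-z'|/(4\tau)$ non-overlapping subintervals of length $2\tau$. Hence $|f(z)-f(z')|\ge\sqrt\varepsilon\,|z-z'|/(4\tau)$. With $Z'$ an independent copy of $Z$,

$$\operatorname{Cov}(Z,f(Z))=\tfrac12\mathbb E\big[(Z-Z')(f(Z)-f(Z'))\big]\ge\frac{\sqrt\varepsilon}{4\tau}\big(V-2\tau^2\big).$$

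If $I\le\varepsilon V$, comparison with (B.8) gives $V\lesssim\tau^2$. This proves $\omega(\varepsilon)\asymp\tau^2$.

Because $f$ is monotone and Lipschitz,

$$r(\mu)\asymp\operatorname{Var}f(Z)\lesssim\operatorname{Cov}(Z,f(Z))\lesssim\sqrt{I(\mu)}.$$

Thus $\Omega(\varepsilon)\lesssim\sqrt{\varepsilon\omega(\varepsilon)}$. Conversely, put mass $w\le1/2$ at $1$ and mass $1-w$ at $-1$. Then $r\gtrsim w$, and Bayes' formula gives $I\le4w^2\chi^2(P_1\|P_{-1})\lesssim w^2$. The choice $w=c\sqrt{\varepsilon\omega(\varepsilon)}$ completes part 1.

By the definition of $\tau$, we have $\tau(\varepsilon)=O(\sqrt\varepsilon)$ exactly when $|f(z)-f(z')|\ge a|z-z'|$ for some $a>0$. Together with part 2, this gives the stated equivalence.

**Non-monotone links.** By the intermediate value theorem there are $z_1<z_2<z_3$ with $f(z_1)=f(z_3)\ne f(z_2)$. Put mass $1/2$ at $z_2$, and divide the rest between $z_1$ and $z_3$ so that its mean is $z_2$. Then $\mathbb E[Z\mid f(Z)]=z_2$, so $I=0$. Both $V$ and $r$ are positive, and so both moduli are bounded below.

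**The sign link.** The uniform prior on $\{0,1\}$ has $I=0$ and $V=1/4$, so $\omega\ge1/4$. The uniform prior on $\{-\delta,\delta\}$ has $I\le\delta^2$, and its value of $r$ is a positive constant. Taking $\delta^2=\varepsilon/4$ gives $\Omega\gtrsim1$. ∎
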